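# Learning Equilibrium at Every Revision Rate with Corrected Payoff Estimates in Task Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider task allocation games in which $N$ agents estimate their payoffs over a network. The existing guarantee for this problem needs an infinite population and a revision rate that tends to zero. We remove both requirements by one local change to the consensus estimator: each agent subtracts a multiple of its own expected rate of switching. We assume a $\delta$-passive learning rule comparable to Smith's, a correction gain above a threshold that depends only on the game, and a fixed undirected graph linking each agent to an observer of each task. At every revision rate, the mean squared error then decays exponentially to a finite-population residual. The time constant is at most a constant times the slowest of the game, revision, and consensus time scales. The residual is $O(N^{-2})$ when work rates are Lipschitz and these time scales and the communication gains stay bounded. We also bound the settling time by effective resistances, from below in general and from above for large populations, and show that the constant in the threshold cannot be lowered. Variants cover directed or delayed communication with known bounds on the age of information, and smooth cocoercive memoryless games.

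## I. Introduction

In a population game [2], agents repeatedly revise their strategies in response to payoffs. Passivity methods [4], [5] explain why this process converges for many games and learning rules, provided that the agents know the current payoffs. When a few agents measure the payoffs and the rest estimate them by consensus, the estimator adds lag to the feedback loop and the population can oscillate.

Park [1] studied this problem for task allocation games [3], where the payoff of a task is its backlog. The theorem in [1] states that the long-run error of an infinite population tends to zero as the revision rate tends to zero. It gives no convergence speed. That paper closes by asking how the revision rate should be optimized, and how the communication topology affects convergence and should be designed.

Related work handles delays by reducing the revision rate [6], or by a regularized learning rule that uses bounds on the delay [7]. The finite-population analysis of that rule in [8] assumes that its reference distribution already equals the equilibrium. In [9], consensus among payoff providers is combined with $\delta$-passive mean dynamics in strongly contractive aggregative games.

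We leave the clocks and the learning rule unchanged and modify the estimator. We analyze the stochastic process itself, in which each agent holds one pure strategy and its own estimate. Under the assumptions of Section II, and for a correction gain above a threshold set by the game, the contributions are the following.

- We prove an exponential bound with an explicit finite-population residual, valid for all revision rates, population sizes, and times (Theorem 1). Its constants do not depend on the graph. On fixed undirected graphs the agents need no global information about the network.
- We bound the settling time in terms of the effective resistance between the leaders and the worst-connected group of agents of a given size. The upper bound needs a large population. The lower bound also holds for uncorrected consensus under every schedule of revisions (Theorem 2).
- We show that the bound can fail without the correction, and that the constant in the threshold for direct measurements is best possible (Proposition 1). We also obtain a polynomial rate in smooth cocoercive memoryless games (Theorem 3).

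Several ingredients have precedents. Making a communication channel passive is the idea behind [15]. Adding one's own strategy increment to a consensus estimate is standard for tracking an aggregate [10]. Here the signal is a measured payoff, the increment is replaced by its conditional expectation, and the purpose is to restore passivity. Scaling a gain by the inverse of a delay, as in Assumption 4(b), is familiar from congestion control [16]. Our storage functions for the rule and the game are adapted from [1], [12], [13]. We combine them with a cross term like that in [11], using time weights in the style of hypocoercivity [14].

Section II describes the model, Section III states the results, and Section IV gives examples. The proofs are in the Appendix.

## II. Preliminaries and Problem Description

There are $n\ge2$ tasks. Agent $k$ works on task $\sigma_k(t)$, and $x_i(t)$ is the fraction of the $N$ agents on task $i$. The population state $x(t)$ lies in the simplex $\mathbb X$. The game state $q(t)\in\mathbb D=[0,q_{\max}]^n$ lists the backlogs and is also the payoff vector.

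We write $|\cdot|$ for the Euclidean norm and $\mathbf e_i$ for the unit vectors. For families of vectors or scalars indexed by the agents, let $\langle u,v\rangle=\frac1N\sum_k u^{(k)}\cdot v^{(k)}$ and $\|u\|^2=\langle u,u\rangle$. A single vector is identified with the corresponding constant family.

### A. Task Allocation Game Model

Jobs arrive at rates $w_i>0$, and $\dot q_i=f_i(q_i,x_i)$, where

$$
f_i(q_i,x_i)=\begin{cases}w_i-\mathcal F_i(q_i,x_i),&q_i<q_{\max},\\ \min\{0,\,w_i-\mathcal F_i(q_i,x_i)\},&q_i=q_{\max}.\end{cases}\tag{1}
$$

**Assumption 1.** The work rate $\mathcal F_i$ and its derivative $\partial_q\mathcal F_i$ are continuous on $[0,q_{\max}]\times\mathbb R_+$, and $\partial_x\mathcal F_i$ exists and is continuous for $x_i>0$. Both derivatives are positive when $q_i,x_i>0$. We have $\mathcal F_i=0$ when $q_ix_i=0$, and $\mathcal F_i\to\infty$ as $x_i\to\infty$ when $q_i>0$. For some $\nu\in(0,1]$, the function $\mathcal F_i(q_i,\cdot)$ is $\nu$-Hölder on $[0,1]$, uniformly in $q_i$.

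Compared with [1], we require explicitly that no work is done without agents, and we allow less smoothness at $x_i=0$. Continuously differentiable work rates have $\nu=1$.

For $q_i>0$, let $\xi_i(q_i)>0$ be the solution of $\mathcal F_i(q_i,\xi_i)=w_i$. By the implicit function theorem, $\xi_i$ has a continuous negative derivative.

**Assumption 2.** There is $\bar q\in(0,q_{\max})$ with $\sum_i\xi_i(\bar q)=1$.

The equilibrium is then $q_i^*=\bar q$, $x_i^*=\xi_i(\bar q)$. Put $x^*_{\min}=\min_i x_i^*$. Fix $q_{\min}\in(0,\bar q)$ such that $\mathcal F_i(q_{\min},1)\le w_i/2$ for all $i$. Whatever the agents do, every backlog is at least $q_{\min}$ from time $t_0=2q_{\min}/\min_i w_i$ onward. Define

$$
\beta=\inf\ \frac{\int_{\xi_i(q_i)}^{x_i}\partial_q\mathcal F_i(q_i,s)\,ds}{\mathcal F_i(q_i,x_i)-w_i},\tag{2}
$$

where the infimum is over all $i$, $q_i\in[q_{\min},q_{\max}]$, and $x_i\in[0,1]\setminus\{\xi_i(q_i)\}$. Lemma 1 shows that $\beta>0$.

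### B. Learning Rule and Stochastic Alarm Clock

Agent $k$ has an independent Poisson clock of rate $\lambda_k>0$ and an estimate $p^{(k)}\in\mathbb D$ of $q$. When its clock rings, an agent on task $j$ moves to task $i\ne j$ with probability $\rho_{ji}(p^{(k)})$. Its expected rate of change of strategy is therefore

$$
v^{(k)}=\lambda_k\mathcal V_{\sigma_k}(p^{(k)}),\qquad \mathcal V_j(p)=\sum_{i\ne j}\rho_{ji}(p)(\mathbf e_i-\mathbf e_j).
$$

**Assumption 3.** The functions $\rho_{ji}$ are Lipschitz on $\mathbb D$, and there are $0<\underline\varrho\le\bar\varrho$ with

$$
\underline\varrho\,[p_i-p_j]_+\le\rho_{ji}(p)\le\bar\varrho\,[p_i-p_j]_+\qquad(i\ne j).
$$

There are continuously differentiable functions $\mathcal S_j$ on $\mathbb D$ such that

$$
\mathcal S_j(0)=0,\qquad\nabla\mathcal S_j=\mathcal V_j,\qquad\sum_{i\ne j}\rho_{ji}(\mathcal S_i-\mathcal S_j)\le0.\tag{3}
$$

Condition (3) is $\delta$-passivity with storage function $\sum_jx_j\mathcal S_j(p)$. The Smith rule $\rho_{ji}=\varrho[p_i-p_j]_+$ satisfies it with $\mathcal S_j=\frac\varrho2\sum_i[p_i-p_j]_+^2$.

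### C. Payoff Vector Estimation

Let $a_{kl}=a_{lk}\ge0$ be communication weights and let $B_k=\operatorname{diag}(b_{k1},\dots,b_{kn})$ be nonnegative measurement gains. Agent $k$ receives a signal $y^{(k)}(t)\in\mathbb D$, of which it needs only the entries with $b_{ki}>0$. We propose the estimation rule

$$
\boxed{\ \dot p^{(k)}=\sum_la_{kl}\big(p^{(l)}-p^{(k)}\big)+B_k\big(y^{(k)}-p^{(k)}\big)-\kappa\,v^{(k)}\ }\tag{4}
$$

with gain $\kappa\ge0$. For $\kappa=0$ this is ordinary leader–follower consensus. The last term lowers the agent's estimate of each task that it is inclined to join and raises the estimate of its current task. It uses no extra state or message, and it vanishes when the current task looks best.

The estimates stay in $\mathbb D$. Indeed, Assumption 3 gives $v_i^{(k)}\le0$ when $p_i^{(k)}=0$ and $v_i^{(k)}\ge0$ when $p_i^{(k)}=q_{\max}$, and the other terms of (4) also point inward.

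The network enters through the symmetric operator

$$
(\mathbf Lz)^{(k)}=\sum_la_{kl}\big(z^{(k)}-z^{(l)}\big)+B_kz^{(k)}.
$$

Let $\gamma$ be its smallest eigenvalue, which is the convergence rate of ordinary consensus. Let $\Lambda$ be the larger of $1$ and its largest eigenvalue.

**Assumption 4.** For each task $i$, every connected component of the graph contains an agent with $b_{ki}>0$. Equivalently, $\gamma>0$. In addition, one of the following holds.

(a) *Direct measurements.* We have $y^{(k)}=q$. In this case set $\tau=0$ and $\kappa_0=1/(4\beta)$.

(b) *Relayed measurements.* Each $y^{(k)}$ is measurable and non-anticipating. There are $\tau_k>0$ with $b_{ki}\le1/(4\tau_k)$ such that, for all $0\le t'\le t$,

$$
|y^{(k)}(t)-q(t)|\le2\sqrt n\,q_{\max}e^{-(t-t')/\tau_k}+2\int_{t'}^te^{-(t-s)/\tau_k}|\dot q(s)|\,ds.\tag{5}
$$

In this case set $\tau=\max_k\tau_k$ and $\kappa_0=1/\beta$.

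**Remark 1.** Case (b) lets (4) run on top of another estimator. Suppose that $y^{(k)}(t)$ is a weighted average of past values of $q$ and initial guesses in $\mathbb D$. Suppose also that, for each $t'\in[0,t]$, the guesses and the values from before $t'$ have total weight at most $2e^{-(t-t')/\tau_k}$. Then (5) follows by writing differences of $q$ as integrals of $\dot q$. This covers bounded time-varying delays and the discrete-time consensus rule of [1] on a fixed strongly connected directed graph. An agent that knows a valid $\tau_k$ can take $a_{kl}=0$ and $B_k=I/(4\tau_k)$.

## III. Convergence Analysis and Network Design

### A. Convergence to Equilibrium State

Let $z^{(k)}=p^{(k)}-q$ be the estimation errors, and define

$$
\Delta=|q-q^*|^2+|x-x^*|^2,\qquad Z=\Delta+\|z\|^2.
$$

With $\lambda=\min_k\lambda_k$, put

$$
\theta=1+\frac1\lambda+\frac1\gamma+\tau.
$$

The terms of $\theta$ are the time scales of the game, the clocks, the consensus, and the relay.

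**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\kappa>\kappa_0$. There is a constant $C$, depending only on the game, the learning rule, and $\kappa$, such that*

$$
\mathbb E\,Z(t)\le C\exp\Big(-\frac{t}{C\theta}\Big)+\frac{C\Lambda\theta^3}{N^{2\nu}}\qquad\text{for all }t\ge0.\tag{6}
$$

*The same $C$ serves for every population size, network, choice of revision rates, and initial condition.*

No separation between estimation and revision is required, and raising a revision rate never worsens the bound. The residual in (6) is small when $N^{2\nu}\gg\Lambda\theta^3$, and it vanishes as $N\to\infty$ with $\theta$ and $\Lambda$ bounded.

For $\nu=1$, the long-run root-mean-square error in that regime is $O(1/N)$. This order cannot be improved. The number $Nx_1(t)$ is an integer, while for at least one of any two consecutive values of $N$, the distance from $Nx_1^*$ to the integers is at least $x^*_{\min}/2$.

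The next result shows why the gain condition is there.

**Proposition 1.** *Consider two identical tasks satisfying Assumptions 1 and 2 with $\nu=1$, the Smith rule, and direct measurements. Let $\beta_0=\partial_q\mathcal F_1/\partial_x\mathcal F_1$, evaluated at $(\bar q,1/2)$. If $0\le\kappa<1/(4\beta_0)$, there are $b,\lambda,c>0$ such that, for $a_{kl}=1$, $B_k=bI$, and $\lambda_k=\lambda$,*

$$
\liminf_{N\to\infty}\ \sup_{\text{initial conditions}}\mathbb E\,Z(t)\ge c\qquad\text{for every }t\ge0.
$$

*Among such games, $\beta/\beta_0$ can be arbitrarily close to $1$.*

On these networks $\theta$ is constant and $\Lambda\le N+b$, so (6) fails. Thus Theorem 1 is false for ordinary consensus, and the factor $1/4$ in Assumption 4(a) cannot be replaced by a smaller number.

### B. Effect of the Communication Topology

In this subsection, measurements are direct, $B_k=b_kI$, and $\lambda_k=\lambda$. The operator $\mathbf L$ then also acts on scalar families. For a nonempty set $\mathbb B$ of agents and $\alpha\in(0,1]$, define

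$$
\operatorname{cap}(\mathbb B)=\min\{\langle h,\mathbf Lh\rangle:h\ge1\text{ on }\mathbb B\},\qquad R(\alpha)=\max_{|\mathbb B|\ge\alpha N}\frac1{\operatorname{cap}(\mathbb B)}.
$$

Regard $a_{kl}$ as a conductance between agents, and $b_k$ as a conductance from agent $k$ to ground. Then $1/\operatorname{cap}(\mathbb B)$ is $N$ times the effective resistance from $\mathbb B$ to ground.

Put $\Theta(\alpha)=1+1/\lambda+R(\alpha)$. The *settling time* $T_\epsilon$ is the infimum of those $T$ for which $\mathbb E\Delta(t)\le\epsilon$ for all $t\ge T$ and all initial conditions.

**Theorem 2.** *In this setting, suppose that Assumptions 1–4 hold, and fix $0<\alpha<x^*_{\min}<\alpha'\le1$. There are constants $c,C>0$, depending only on the game, the learning rule, $\kappa$, $\alpha$, and $\alpha'$, with the following properties.*

1. *If $\kappa>\kappa_0$, $0<\epsilon<1$, and $N^{2\nu}\ge C\Lambda(\Theta(\alpha)/\epsilon)^3$, then $T_\epsilon\le C\,\Theta(\alpha)/\epsilon$.*
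2. *For any $\kappa\ge0$ and $0<\epsilon\le c$, we have $T_\epsilon\ge c\,\Theta(\alpha')$.*
3. *If $\kappa=0$ and $0<\epsilon\le c$, then $T_\epsilon\ge c\,(1+R(\alpha'))$, even when the Poisson clocks are replaced by arbitrary, possibly state-dependent, revision times.*

The relevant bottleneck is therefore the worst-connected group whose size is about the smallest equilibrium share. Suppose that $R(\alpha)$ and $R(\alpha')$ are comparable, $\epsilon$ is small and fixed, and $N$ is as large as part 1 requires. Then the theorem determines $T_\epsilon$ up to a constant factor. Under the same conditions, the corrected rule with any constant $\lambda\ge1$ is within a constant factor of the best revision schedule for ordinary consensus, or faster.

### C. Memoryless Games

The correction also applies when (1) is replaced by $q=\mathcal H(x)$, with $\mathcal H:\mathbb X\to\mathbb D$ twice continuously differentiable. Suppose that the game is cocoercive: for some $\beta>0$,

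$$
\zeta\cdot D\mathcal H(x)\zeta\le-\beta\,|D\mathcal H(x)\zeta|^2\qquad\text{whenever }x\in\mathbb X,\ \textstyle\sum_i\zeta_i=0.\tag{7}
$$

This holds if $D\mathcal H$ is symmetric and negative semidefinite, as in congestion games with smooth nondecreasing costs.

**Theorem 3.** *Suppose that (7) and Assumptions 3 and 4 hold, with direct measurements and $\kappa>1/(4\beta)$. Then, for all $t>0$,*

$$
\mathbb E\Big[\big(\max_i q_i(t)-x(t)\cdot q(t)\big)^2\Big]\le C\theta\Big(\frac1t+\frac1{N^{2/3}}\Big),
$$

*where $C$ depends only on the game, the learning rule, $\kappa$, and an upper bound on $\Lambda$.*

## IV. Examples

**Example 1 (an explicit threshold).** Let $\mathcal F_i=K_iq_ix_i$ with $K_i>0$ and $\sum_iw_i/K_i<q_{\max}$. The quotient in (2) equals $(x_i+\xi_i(q_i))/(2q_i)$. With direct measurements, Theorem 1 therefore applies whenever $\kappa>\max_iK_iq_{\max}^2/(2w_i)$.

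**Example 2 (the game simulated in [1]).** Here $\mathcal F_i=3.44\tanh(0.018q_i)\,x_i^{0.91}$ and $w=(0.5,1,2)$. Assumptions 1 and 2 hold with $\nu=0.91$ whenever $q_{\max}>\bar q\approx94$. Because the work rate saturates, $\beta$ is very small when $q_{\max}$ is large. The gain and constants in the global guarantee are then large, although they remain independent of the network and the clocks.

**Example 3 (sparse graphs are optimal up to a constant).** Let $b_k=1$ for a fraction $\bar b$ of the agents and $b_k=0$ for the rest. Taking $h\equiv1$ shows that $R(\alpha')\ge1/\bar b$ on every graph.

Now suppose that $\sum_la_{kl}\le1$, so that $\Lambda\le3$, and that the graph Laplacian has second eigenvalue $\gamma_2>0$. A scalar family $h$ with mean $\bar h$ satisfies

$$
\|h-\bar h\|^2\le\langle h,\mathbf Lh\rangle/\gamma_2,\qquad\bar b\,\bar h^2\le2\langle h,\mathbf Lh\rangle+2\|h-\bar h\|^2.
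$$

Hence $1/\gamma\le(2+3/\gamma_2)/\bar b$. For $\kappa>\kappa_0$, small fixed accuracy, and large $N$, a bounded-degree expander thus settles in time of order $1/\lambda+1/\bar b$, wherever the leaders are placed. By Theorem 2, no graph with the same leaders improves on this order.

## V. Conclusion

Subtracting an agent's expected switching from its payoff estimate removes the need to slow down strategy revision in the task allocation games considered here. The resulting guarantee holds for finite populations and shows how the graph determines the speed of learning. It remains open whether the gain can be adapted without a lower bound on $\beta$, and whether the factor $\Lambda\theta^3$ in the residual can be removed.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line and have only the dependencies allowed in the statement being proved. We write $A\asymp B$ for $cB\le A\le CB$, and $f$ for $(f_i(q_i,x_i))_i$. Note that $Z\le C$ always. In Appendices A and B, all backlogs lie in $[q_{\min},q_{\max}]$, as they do from time $t_0$ onward.

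### A. Passivity of Game Model, Learning Rule, and Estimator

#### 1) The game model

Define

$$
\mathcal L(q,x)=-\sum_i\int_{\xi_i(q_i)}^{x_i}f_i(q_i,s)\,ds.
$$

Below saturation this is the antistorage function of [1], [13]. Using $f_i$ in the integrand extends it to $q_i=q_{\max}$. Let $r_i=x_i-\xi_i(q_i)$ if $q_i<q_{\max}$, and $r_i=[x_i-\xi_i(q_{\max})]_+$ otherwise.

**Lemma 1.**

*(a) We have $\beta>0$, $|f|\asymp|r|$, $\mathcal L\asymp|r|^2$, and $|r|\le C\sqrt\Delta$.*

*(b) While $x$ is constant, $\mathcal L(q(t),x)+\beta\int^t|f|^2$ is nonincreasing.*

*(c) For $x,x'\in\mathbb X$, we have $\mathcal L(q,x')-\mathcal L(q,x)\le-f\cdot(x'-x)+C|x'-x|^{1+\nu}$.*

*Proof.* The quotients

$$
\frac{\mathcal F_i(q_i,s)-w_i}{s-\xi_i(q_i)},\qquad\frac1{s-\xi_i(q_i)}\int_{\xi_i(q_i)}^s\partial_q\mathcal F_i(q_i,s')\,ds'
$$

are positive. They extend continuously to $s=\xi_i(q_i)$, with the positive values $\partial_x\mathcal F_i$ and $\partial_q\mathcal F_i$. They therefore lie between positive constants on $[q_{\min},q_{\max}]\times[0,\xi_i(q_{\min})]$. Since $\xi_i(q_{\min})>1$, this gives the first three claims in (a). The last follows from $|r_i|\le|x_i-x_i^*|+|\xi_i(q_i)-\xi_i(\bar q)|$.

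For (b), call task $i$ blocked if $q_i=q_{\max}$ and $x_i\le\xi_i(q_{\max})$. While the task is not blocked, its term in $\mathcal L$ equals $\int_{\xi_i(q_i)}^{x_i}(\mathcal F_i-w_i)\,ds$. By (2), the time derivative of this term is

$$
(w_i-\mathcal F_i)\int_{\xi_i(q_i)}^{x_i}\partial_q\mathcal F_i\,ds\le-\beta f_i^2.
$$

When the task becomes blocked, its nonnegative term drops to zero. The term and $f_i$ then remain zero until $x$ changes.

Part (c) holds because $f_i(q_i,\cdot)$ is uniformly $\nu$-Hölder on $[0,1]$, including at $q_i=q_{\max}$. ∎

**Lemma 2.** *Let $0\le\alpha<x^*_{\min}$, let $\mathbb M$ contain at least $(1-\alpha)N$ agents, and put*

$$
\Gamma^2=\frac1N\sum_{k\in\mathbb M}\big(\max_iq_i-q_{\sigma_k}\big)^2.
$$

*Then $\Delta\le C(\mathcal L+\Gamma^2)$, where $C$ depends only on the game and $\alpha$.*

*Proof.* Put $\omega=|r|+\Gamma$. Since $\Delta$ is bounded, we may assume that $\omega$ is below a small constant. We always have $x_i\le\xi_i(q_i)+\omega$, and $|x_i-\xi_i(q_i)|\le\omega$ if $q_i<q_{\max}$. Also $-\xi_i'\asymp1$.

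Let $q_j$ and $q_l$ be the smallest and largest backlogs. From $1\le\sum_i\xi_i(q_j)+n\omega$ we get $q_j\le\bar q+C\omega<q_{\max}$. Hence $x_j\ge x_j^*-C\omega$, and at least $N(x^*_{\min}-\alpha)/2$ members of $\mathbb M$ work on task $j$.

The definition of $\Gamma$ now gives $q_l-q_j\le C\omega$, so $q_l\le\bar q+C\omega<q_{\max}$. It follows that $1\ge\sum_i\xi_i(q_l)-n\omega$, and thus $q_l\ge\bar q-C\omega$. Every $q_i$ is therefore within $C\omega$ of $\bar q$, and every $x_i$ is within $C\omega$ of $x_i^*$. Lemma 1(a) finishes the proof. ∎

#### 2) The learning rule

Integrating (3) along the segment from $0$ to $p$ gives $\mathcal S_j(p)=\int_0^1\sum_{i\ne j}\rho_{ji}(sp)(p_i-p_j)\,ds$. Consequently,

$$
\frac{\underline\varrho}2\sum_i[p_i-p_j]_+^2\le\mathcal S_j(p)\le\frac{\bar\varrho}2\sum_i[p_i-p_j]_+^2\le\frac{\bar\varrho}{2\underline\varrho}\,p\cdot\mathcal V_j(p).\tag{8}
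$$

#### 3) The closed loop

For $\kappa>0$, define an energy $E$ and a cross term $W$ by

$$
E=\mathcal L(q,x)+\frac1N\sum_k\lambda_k\mathcal S_{\sigma_k}(p^{(k)})+\frac1{2\kappa}\langle z,\mathbf Lz\rangle,
$$

$$
W=\frac{2\bar\varrho}{\underline\varrho}\Big(\frac{\|z\|^2}{2\kappa}-(q-q^*)\cdot(x-x^*)\Big).
$$

The three terms of $E$ are nonnegative, and $|W|\le CZ$. Since

$$
\max_iq_i-q_{\sigma_k}\le\max_ip_i^{(k)}-p^{(k)}_{\sigma_k}+2|z^{(k)}|,
$$

inequality (8) gives

$$
\Gamma^2\le\frac{CE}\lambda+\frac CN\sum_{k\in\mathbb M}|z^{(k)}|^2.\tag{9}
$$

Take $\mathbb M$ to be the whole population and use $\|z\|^2\le2\kappa E/\gamma$. Lemma 2 then yields

$$
Z\le C\theta E.\tag{10}
$$

We write $\mathcal A\Phi\le g$ when $\Phi(t)-\int^tg$ is a supermartingale, and $\mathcal A\Phi=g$ when it is a martingale. The drift $\mathcal A\Phi$ is computed as the derivative between switches plus the sum of the possible jumps weighted by their intensities. For fixed model parameters, all processes and intensities below are bounded on bounded time intervals, so the compensated jump terms are martingales. Put

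$$
d^{(k)}=B_k(y^{(k)}-q),\qquad G=|f|+\|d\|,\qquad u=\dot p-\tfrac12(d+f).
$$

**Lemma 3.** *The following inequalities hold:*

$$
\mathcal AE\le\frac{G^2}{4\kappa}-\beta|f|^2-\frac{\|u\|^2}\kappa+CN^{-\nu}\|v\|,\tag{11}
$$

$$
\|v\|\le C\big(\|u\|+G+\sqrt{\Lambda E}\big),\tag{12}
$$

$$
\mathcal AW\le-4E+CG\sqrt Z.\tag{13}
$$

*Proof.* The estimation rule (4) can be written as

$$
\kappa v+\mathbf Lz=d-\dot p.\tag{14}
$$

Let $\bar v=\frac1N\sum_kv^{(k)}$, so that $\mathcal Ax=\bar v$. Agent $k$ switches with intensity $-v^{(k)}_{\sigma_k}\le|v^{(k)}|$. The total switching intensity is thus at most $N\|v\|$, and each switch moves $x$ by a distance $\sqrt2/N$. Lemma 1(b),(c) gives

$$
\mathcal A\mathcal L\le-\beta|f|^2-\langle v,f\rangle+CN^{-\nu}\|v\|.\tag{15}
$$

By (3), the second term of $E$ has derivative $\langle v,\dot p\rangle$ between switches, and its jumps contribute

$$
\frac1N\sum_k\lambda_k^2\sum_{i\ne\sigma_k}\rho_{\sigma_ki}(p^{(k)})\big(\mathcal S_i(p^{(k)})-\mathcal S_{\sigma_k}(p^{(k)})\big)\le0.
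$$

The third term does not jump. Since $\mathbf L$ is symmetric, its derivative is $\kappa^{-1}\langle\mathbf Lz,\dot p-f\rangle$. Adding the three contributions and using (14), we obtain

$$
\mathcal AE\le\frac1\kappa\langle d-\dot p,\dot p-f\rangle-\beta|f|^2+CN^{-\nu}\|v\|.
$$

The inner product equals $\frac14\|d-f\|^2-\|u\|^2$, which proves (11).

Next, (14) gives $\kappa v=\frac12(d-f)-u-\mathbf Lz$. Together with $\|\mathbf Lz\|^2\le\Lambda\langle z,\mathbf Lz\rangle\le2\kappa\Lambda E$, this proves (12).

Finally, the entries of $\bar v$ sum to zero, so $q^*\cdot\bar v=0$ and $\langle z,v\rangle+(q-q^*)\cdot\bar v=\langle p,v\rangle$. Since $W$ is affine in $x$, (14) yields

$$
\mathcal AW=\frac{2\bar\varrho}{\underline\varrho}\Big(-\frac1\kappa\langle z,\mathbf Lz\rangle-\langle p,v\rangle+\frac1\kappa\langle z,d-f\rangle-f\cdot(x-x^*)\Big).
$$

By (8), this is at most $-4(E-\mathcal L)+CG\sqrt Z$. Lemma 1(a) gives $\mathcal L\le C|f|\sqrt Z$, and (13) follows. ∎

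### B. Proof of Theorem 1

The initial energy can be arbitrarily large when clocks or links are fast. We therefore weight the energy by a function that vanishes initially.

Fix any starting time not earlier than $t_0$, and in Lemmas 4 and 5 measure time from it. Condition (5) is preserved by this shift. For $\eta\ge0$, let

$$
m(t)=\int_0^te^{\eta s}\,ds,\qquad\ell(t)=\frac{m(t)}{m'(t)}.
$$

Then $m(t)\ge t$, $m'=1+\eta m$, and $0\le(mm')'\le2m'^2$. The function $\ell$ is increasing, and $\ell\le1/\eta$ when $\eta>0$.

Since $\kappa>\kappa_0$, we can fix $\epsilon_0>0$ with $\big(\frac1{4\kappa}+\epsilon_0\big)4\beta\kappa_0<\beta$. Put

$$
J=\Big(\frac1{4\kappa}+\epsilon_0\Big)G^2-\beta|f|^2.
$$

**Lemma 4.** *If $0\le\eta\le1/(4\theta)$, then $\int_0^Tm^2J\,dt\le CT$ on every sample path.*

*Proof.* With direct measurements, $d=0$ and $4\beta\kappa_0=1$, so $J\le0$.

With relayed measurements, put $s_k=4\tau_k$. Then $\eta s_k\le1$, $m(s_k)\le e\,s_k$, and $|d^{(k)}|\le|y^{(k)}-q|/s_k$. Hence $m|d^{(k)}|\le C$ on $[0,s_k]$.

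On $[s_k,\infty)$ we have $m'/m=\eta+1/m\le1/(2\tau_k)$. Thus $m(t)\le m(s)e^{(t-s)/(2\tau_k)}$ for $s_k\le s\le t$. Applying (5) with $t'=s_k$, we conclude that for all $t\ge0$,

$$
m(t)|d^{(k)}(t)|\le C+\frac1{2\tau_k}\int_0^te^{-(t-s)/(2\tau_k)}m(s)|f(s)|\,ds.
$$

The kernel has unit mass, so Young's convolution inequality gives

$$
\|md^{(k)}\|_{L^2(0,T)}\le\|mf\|_{L^2(0,T)}+C\sqrt T
$$

for each $k$. Therefore $\|mG\|_{L^2(0,T)}\le2\|mf\|_{L^2(0,T)}+C\sqrt T$. In this case $4\beta\kappa_0=4$, so $4\big(\frac1{4\kappa}+\epsilon_0\big)<\beta$. Squaring and absorbing the cross term proves the claim. ∎

**Lemma 5.** *There is a constant $c_1\in(0,1/4]$ such that, for $0\le\eta\le c_1/\theta$ and $T>0$,*

$$
\mathbb E\,E(T)\le\frac C{m(T)}+CN^{-2\nu}\ell(T)\big(1+\Lambda\ell(T)\big).\tag{16}
$$

*Proof.* Let $U=m^2E+mm'W$, so that $U(0)=0$. By Lemma 3 and $|W|\le CZ$,

$$
\begin{aligned}
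\mathcal AU\le{}&-2mm'E+m^2\Big(\frac{G^2}{4\kappa}-\beta|f|^2-\frac{\|u\|^2}\kappa\Big)+Cm'^2Z\\
&+Cmm'G\sqrt Z+Cm^2N^{-\nu}\big(\|u\|+G+\sqrt{\Lambda E}\big).
\end{aligned}
$$

We bound the terms on the second line by Young's inequality, with larger constants on the right:

$$
\begin{aligned}
Cmm'G\sqrt Z&\le\tfrac{\epsilon_0}2m^2G^2+Cm'^2Z,\\
Cm^2N^{-\nu}(\|u\|+G)&\le\tfrac1\kappa m^2\|u\|^2+\tfrac{\epsilon_0}2m^2G^2+Cm^2N^{-2\nu},\\
Cm^2N^{-\nu}\sqrt{\Lambda E}&\le mm'E+C\Lambda\ell\,m^2N^{-2\nu}.
\end{aligned}
$$

This gives

$$
\mathcal AU\le-mm'E+m^2J+Cm'^2Z+CN^{-2\nu}m^2(1+\Lambda\ell).
$$

None of these constants depends on $\eta$. By $Z\le C$ and (10),

$$
m'Z=Z+\eta mZ\le C+C\eta\theta\,mE.
$$

If $c_1$ is small enough, we therefore have both

$$
\mathcal AU\le m^2J+Cm'+CN^{-2\nu}m^2(1+\Lambda\ell),\qquad U\ge\tfrac12m^2E-Cm.
$$

Integrate the first inequality and take expectations. Use Lemma 4, $T\le m(T)$, and $\int_0^Tm^2=\int_0^T\ell\,mm'\le\frac12\ell(T)m(T)^2$. The result is

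$$
\mathbb E\,U(T)\le Cm(T)+CN^{-2\nu}m(T)^2\ell(T)\big(1+\Lambda\ell(T)\big).
$$

The lower bound on $U$ now gives (16). ∎

To prove the theorem, start at $t_0$ and take $\eta=c_1/\theta$. For $T\ge1/\eta$ we have $1/m(T)\le2\eta e^{-\eta T}$ and $\ell(T)\le\theta/c_1$. Combining (10) and (16), in the original time variable,

$$
\mathbb E\,Z(t_0+T)\le Ce^{-\eta T}+C\Lambda\theta^3N^{-2\nu}.
$$

Since $\eta\le1$, this proves (6) for $t\ge t_0+1/\eta$. For earlier times, (6) follows from $Z\le C$ after enlarging the constant. ∎

### C. Proof of Theorem 2

*Upper bound.* Consider any time from $t_0$ onward. Let $\mathbb B$ consist of the $\lceil\alpha N\rceil$ agents with the largest values of $|z^{(k)}|$, and let $s$ be the smallest of those values. If $s>0$, the family $h_k=|z^{(k)}|/s$ is at least $1$ on $\mathbb B$. The reverse triangle inequality on each edge gives $s^2\langle h,\mathbf Lh\rangle\le\langle z,\mathbf Lz\rangle$. Thus, also when $s=0$,

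$$
s^2\le2\kappa R(\alpha)E.
$$

The set $\mathbb M=\{k:|z^{(k)}|\le s\}$ contains at least $(1-\alpha)N$ agents. Lemma 2 and (9) therefore give $\Delta\le C\Theta(\alpha)E$.

Apply Lemma 5 with $\eta=0$ on $[t-T,t]$, where $T\ge1$ and $t\ge t_0+T$. We obtain

$$
\mathbb E\Delta(t)\le C\Theta(\alpha)\big(T^{-1}+\Lambda T^2N^{-2\nu}\big).
$$

Choose $T$ to be a large constant multiple of $\Theta(\alpha)/\epsilon$. The condition on $N$ ensures $\Lambda T^3\le N^{2\nu}$, and part 1 follows.

*Lower bounds.* Choose $j$ with $x_j^*=x^*_{\min}\le1/2$. Start all agents on task $j$, with $p^{(k)}(0)=q_{\max}\mathbf e_j$ and $q_j(0)=q_{\max}$.

Since $|\dot q|\le C$, we have $\Delta(t)\ge c$ for $t\le c$, whatever the revision times are. With Poisson clocks, $\mathbb Ex_j(t)\ge e^{-\lambda t}$. Because $\mathbb E\Delta\ge(\mathbb Ex_j-x_j^*)^2$, it follows that $\mathbb E\Delta(t)\ge c$ for $t\le c/\lambda$. For the same reason, parts 2 and 3 will follow once we show

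$$
\mathbb Ex_j(t)\ge\alpha'-Ct/R(\alpha').\tag{17}
$$

Let $\mathbb B$ attain $R(\alpha')$ and let $h$ attain $\operatorname{cap}(\mathbb B)$. The optimality conditions say that $\mathbf Lh$ is nonnegative and vanishes wherever $h\ne1$. Hence $\langle\mathbf Lh,\mathbf 1\rangle=\operatorname{cap}(\mathbb B)$. The matrices $e^{-t\mathbf L}$ and $\mathbf L^{-1}=\int_0^\infty e^{-t\mathbf L}dt$ have nonnegative entries, so $h\ge0$.

Suppose first that $\kappa>0$. Put

$$
\Phi=\frac1N\sum_kh_k\big(q_{\max}-p_j^{(k)}+\kappa\mathbf 1_{\{\sigma_k\ne j\}}\big).
$$

The correction in (4) cancels the drift of the indicators. Writing $z_j$ for the family of $j$-th error coordinates, we get

$$
\mathcal A\Phi=\langle\mathbf Lh,z_j\rangle\le q_{\max}\operatorname{cap}(\mathbb B).
$$

Since $\Phi(0)=0$ and $\Phi\ge\kappa(\alpha'-x_j)$, inequality (17) follows.

Now suppose that $\kappa=0$, and allow arbitrary revision times. The family $\phi(t)=\mathbf 1-e^{-t\mathbf L}\mathbf 1$ takes values in $[0,1]$. It is nondecreasing because $\mathbf L\mathbf 1=(b_k)_k\ge0$. Variation of constants in (4) gives

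$$
p_j^{(k)}\ge q_{\max}(1-\phi_k),\qquad p_i^{(k)}\le q_{\max}\phi_k\quad(i\ne j).
$$

Agent $k$ therefore cannot have left task $j$ by time $t$ unless $\phi_k(t)>1/2$. Moreover,

$$
\frac d{dt}\langle h,\phi\rangle=\langle\mathbf Lh,\mathbf 1-\phi\rangle\le\operatorname{cap}(\mathbb B).
$$

At most $2Nt\operatorname{cap}(\mathbb B)$ members of $\mathbb B$ can thus have left by time $t$. This proves (17). ∎

### D. Proof of Theorem 3

Set $\mathcal L=0$ and $f=D\mathcal H(x)\bar v$, and replace $(q-q^*)\cdot(x-x^*)$ by $q\cdot x$ in $W$. Then $|W|\le C$, $d=0$, and $G=|f|$.

A switch from $j$ to $i$ now changes $q$ by $D\mathcal H(x)(\mathbf e_i-\mathbf e_j)/N+O(N^{-2})$. The total intensity is at most $N\|v\|$. By Taylor's formula, the drifts of $\langle z,\mathbf Lz\rangle$, $\|z\|^2$, and $q\cdot x$ are those obtained by setting $\dot q=f$ and $\dot x=\bar v$, up to errors of at most $C\|v\|/N$.

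Condition (7) gives $0\le-\beta|f|^2-\langle v,f\rangle$, which replaces (15). The computations in Lemma 3 therefore give (11) with $\nu=1$, inequality (12), and

$$
\mathcal AW\le-4E+C|f|+C\|v\|/N.
$$

Let $U=t^2E+tW$. Since $\beta>1/(4\kappa)$,

$$
\mathcal AU\le C-2tE-ct^2\big(|f|^2+\|u\|^2\big)+Ct|f|+\frac{Ct(1+t)}N\big(\|u\|+|f|+\sqrt E\big).
$$

By Young's inequality, the right side is at most $C+Ct^3/N^2$. For $t\le N^{2/3}$ we obtain $\mathbb EU(t)\le Ct$, and so $\mathbb EE(t)\le C/t$. For later $t$, the same argument on $[t-N^{2/3},t]$ gives $\mathbb EE(t)\le CN^{-2/3}$.

Finally, take $\mathbb M$ to be the whole population. Jensen's inequality and (9) give $(\max_iq_i-x\cdot q)^2\le\Gamma^2\le C\theta E$. ∎

### E. Proof of Proposition 1

Give all agents the same initial estimate, and let $\bar p$ be the average estimate. From (4),

$$
\frac d{dt}\big(p^{(k)}-\bar p\big)=-(N+b)\big(p^{(k)}-\bar p\big)-\kappa\big(v^{(k)}-\bar v\big).
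$$

For fixed $b$ and $\lambda$, it follows that $p^{(k)}-\bar p=O(1/N)$ uniformly. On a bounded time interval, the supremum of the martingale part of $x$ is $O(N^{-1/2})$ in mean square, by Doob's inequality. Consider the system

$$
\dot q=f,\qquad\dot x=\lambda\sum_jx_j\mathcal V_j(p),\qquad\dot p=b(q-p)-\kappa\dot x.\tag{18}
$$

Its vector field is Lipschitz near the equilibrium. Take a solution that stays in a small closed ball around the equilibrium on $[0,t]$. By Gronwall's inequality, $(q,x,\bar p)$ converges to it uniformly on $[0,t]$, in probability, whenever the initial states converge.

Put $\tilde q=q_1-q_2$, $\tilde p=p_1-p_2$, $\tilde x=x_1-\frac12$, and $\mu=\lambda\varrho$. The Smith rule gives $\dot{\tilde x}=\mu(\tilde p/2-\tilde x|\tilde p|)$, so (18) is differentiable at the equilibrium. Let $F_q$ and $F_x$ be the partial derivatives of $\mathcal F_1$ there. The linearization contains the closed subsystem

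$$
\dot{\tilde q}=-F_q\tilde q-2F_x\tilde x,\qquad\dot{\tilde x}=\tfrac\mu2\tilde p,\qquad\dot{\tilde p}=b\tilde q-(b+\kappa\mu)\tilde p.
$$

Its characteristic polynomial is $s(s+F_q)(s+b+\kappa\mu)+b\mu F_x$. By the Routh criterion, there is a root with positive real part if

$$
b\mu F_x>F_q(b+\kappa\mu)(F_q+b+\kappa\mu).
$$

Choose $\kappa'\in(\kappa,1/(4\beta_0))$ and $b=\kappa'\mu$. The left side is $\kappa'\mu^2F_x$, and the right side is at most $4\kappa'^2\mu^2F_q+O(\mu)$. The inequality therefore holds for large $\lambda$, and the equilibrium of (18) is unstable.

Consequently, there is a small sphere around the equilibrium that is reached by solutions starting arbitrarily close to its center. Their first hitting times tend to infinity, because the vector field is Lipschitz. For any $t$, a final segment of length $t$ of such a solution stays in the closed ball and ends on the sphere. Approximating this segment by the $N$-agent process proves the first assertion.

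For the second assertion, take

$$
\mathcal F_i=(e^{Mq_i}-1)(e^{Mx_i}-1),\qquad w_i=\mathcal F_i(1,\tfrac12),\qquad q_{\max}=\tfrac54.
$$

Then $\bar q=1$, and $\beta_0\to1$ as $M\to\infty$. Writing $\xi=\xi_i(q_i)$, the quotient in (2) is

$$
\frac{e^{Mq_i}}{e^{Mq_i}-1}\Big(1-\frac{M(x_i-\xi)}{e^{Mx_i}-e^{M\xi}}\Big)\ge1-\frac{M\xi}{e^{M\xi}-1}.
$$

The inequality holds because secant slopes of the exponential increase with $x_i$. Since $\xi\ge\xi_i(5/4)\to1/4$, we obtain $\liminf_{M\to\infty}\beta\ge1$. Letting $(q_i,x_i)\to(\bar q,1/2)$ in (2) shows that $\beta\le\beta_0$. Hence $\beta/\beta_0\to1$. ∎
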